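# On the Statistical Complexity of Offline Decision-Making: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Nguyen-Tang and Arora (2024), which bounds the sub-optimality of a pessimistic Hedge algorithm for offline contextual bandits. The proof uses a single concentration estimate, based on the identity $\mathbb E\prod_i(1+s_iv_i)=1$ for independent random signs $s_i$. We also prove a stronger form of the accompanying lower bound. The pseudo-dimension corollary of the main theorem turns out to fail for the original algorithm, and we recover it with a one-pass variant.

## 1. Introduction

An offline learner chooses a policy using data collected by another policy. Its performance depends on the size of the reward model and on how well errors on the data control errors under a comparator policy. Nguyen-Tang and Arora (2024), henceforth NA, measure the first by empirical $L_1$ covering numbers and the second by *policy transfer coefficients*. Their main theorem (NA, Theorem 5.1) shows that one algorithm, OfDM-Hedge, competes with all comparators at once without knowing their coefficients.

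For a finite model this is a union bound followed by a regret calculation. The difficulty lies in the empirical covers, which depend on the sample. To handle them, NA develop two uniform Bernstein inequalities through a localization argument. That argument calls on the inequalities of Bernstein and Freedman and on a multiplicative uniform convergence theorem. We ask: *how little probability does the theorem need?*

Our contributions are the following.

- We prove NA's Theorem 5.1 with the same algorithm, covering numbers and quantifiers. **Appendix A and Appendix C.1 are the entire proof.** The only tail inequality used is Markov's.
- We prove NA's lower bound (their Theorem 4.1) for all sample sizes, with an additional term $\sqrt{d/n}$.
- We show that NA's passage from covering numbers to pseudo-dimension is invalid, and we establish the advertised near-minimax rate with a different algorithm.

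Section 2 fixes the setting. Section 3 states the concentration estimate and compares it with earlier arguments. Sections 4 and 5 give the lower and upper bounds, and Section 6 concludes. All proofs are in the appendices.

## 2. Background and Problem Formulation

### 2.1 Stochastic contextual bandits

There is a context space $\mathcal X$, a set $\mathcal A$ of $K$ actions, and an unknown distribution $\mathcal D$ of a context $X$ and a reward vector $Y\in[0,1]^{\mathcal A}$. Let $f^*(x,a)=\mathbb E[Y(a)\mid X=x]$, and let $\Pi$ be the set of all policies $\pi:\mathcal X\to\Delta(\mathcal A)$. Write
$$f(x,\pi)=\sum_a\pi(a|x)f(x,a),\qquad V^\pi=\mathbb Ef^*(X,\pi),\qquad \mathrm{SubOpt}^\pi(\hat\pi)=V^\pi-V^{\hat\pi}.$$
The value of a mixture of policies is the average of their values.

### 2.2 Offline data

The learner sees i.i.d. triples $z_i=(x_i,a_i,r_i)$ for $i\in[n]$. Here $(x_i,y_i)\sim\mathcal D$, the action $a_i$ is drawn from a behavior policy $\mu(\cdot|x_i)$, and $r_i=y_i(a_i)$. We write $P$ for expectation over one triple and $\hat P$ for the sample average.

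### 2.3 Function approximation

The learner is given a class $\mathcal F\subseteq[0,1]^{\mathcal X\times\mathcal A}$. The following assumption holds throughout.

**Assumption 2.1 (Realizability).** $f^*\in\mathcal F$.

**Definition 2.2 (Covering number).** $N_1(\mathcal G,\epsilon,n)$ is the least $N$ with the following property. For any points $z_1,\dots,z_n$ there are $N$ vectors in $\mathbb R^n$ such that each $g\in\mathcal G$ satisfies $\frac1n\sum_i|g(z_i)-v_i|\le\epsilon$ for one of them.

The vectors can be clipped to any interval containing the values of $\mathcal G$. If each $\psi(z,\cdot)$ is 1-Lipschitz on that interval, replacing $g(z)$ by $\psi(z,g(z))$ does not increase the covering number, since we can apply $\psi$ to the cover.

**Definition 2.3 (Policy transfer coefficients; NA, after Hanneke and Kpotufe, 2019).** A pair $(\rho,C)$ with $\rho>0$ and $C\ge0$ is a transfer coefficient of $\pi$ if
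$$|P(f^*-f)(\cdot,\pi)|^{2\rho}\le C\,P(f-f^*)^2\qquad\text{for all }f\in\mathcal F.\tag{1}$$

**Notation.** Let $\ell_f(z)=(f(x,a)-r)^2$ and $\mathcal F(\cdot,\Pi)=\{f(\cdot,\pi):f\in\mathcal F,\pi\in\Pi\}$. The version space is
$$\mathcal F(\beta)=\Big\{f\in\mathcal F:\hat P\ell_f\le\inf_{f'\in\mathcal F}\hat P\ell_{f'}+\beta\Big\}.$$
Like NA, we take suprema and selections to be measurable, and the minima in their algorithm to be attained.

## 3. Uniform Concentration via Products

For one function $g$, the product $\prod_i(1+\lambda(Pg-g(z_i)))$ has mean one. Taking a supremum over $g$ costs only a covering number and a discretization factor.

**Proposition 3.1.** *Let $\mathcal G$ be a class of $[-1,1]$-valued functions, $\epsilon\ge0$, $N=N_1(\mathcal G,\epsilon,n)$, and $0<\lambda\le1/4$. Then*
$$\mathbb E\sup_{g\in\mathcal G}\prod_{i=1}^n\big(1+\lambda(Pg-g(z_i))\big)\le N^2e^{4\lambda n\epsilon}.\tag{2}$$
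*Consequently, with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*
$$Pg-\hat Pg\le\lambda\hat P(g-Pg)^2+4\epsilon+\frac{\log(N^2/\delta)}{\lambda n}.\tag{3}$$

We use (3) with constant $\lambda$ for the rewards and with small $\lambda$ for the contexts.

### 3.1 Relations with other concentration arguments

Bounds of the form (3) are known; Maurer and Pontil (2009) give one for $L_\infty$ covers. Fast rates for least squares with $L_1$ covers go back to Lee et al. (1996); see also Györfi et al. (2002, Theorem 11.4). What we contribute is the derivation.

Its ingredients also have precedents. Exchanging points with a ghost sample is due to Vapnik and Chervonenkis (1971), and Catoni (2007) combines it with exponential moments. The product in (2) is the wealth of a bettor (Waudby-Smith and Ramdas, 2024). Jang et al. (2023) use this wealth and the inequality $\log(1+w)\ge w-w^2$ to obtain PAC-Bayes bounds. We have not seen the product itself symmetrized over an empirical cover.

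**Compared with NA.** In the proof of the main theorem, Proposition 3.1 replaces their Propositions A.1 and A.3, their Lemmas A.2, A.5–A.7 and F.2, and the results those import. It also closes a gap. NA choose cover centers in the empirical metric and then apply Bernstein's and Freedman's inequalities to them as if they were independent of the sample.

**Compared with offset processes.** The high-probability arguments of Liang et al. (2015) and Zhivotovskiy and Hanneke (2016) need a symmetrization lemma for tails, under a lower-isometry or Bernstein condition. They then need a maximal inequality for an offset Rademacher process. We need neither, although we borrow the idea of paying for the variance with part of the squared loss.

**Compared with Li et al. (2026).** The closest short argument we know is their Lemma 21. It symmetrizes an exponential with a quadratic compensator, using Jensen's inequality and the two-point estimate
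$$\tfrac12e^{\lambda(a-b)-8\lambda^2b^2}+\tfrac12e^{\lambda(b-a)-8\lambda^2a^2}\le1\qquad(|a|,|b|\le1,\ 0<\lambda\le\tfrac18).$$
For products, the corresponding step is $\frac12(1+w)+\frac12(1-w)=1$. The average over the ghost sample is also exact, and no compensator has to be chosen or carried through the cover.

## 4. Lower Bounds

Let $\mathcal B(\rho,C,d)$ be the set of realizable instances $(\mathcal D,\mu,\pi,\mathcal F)$ in which $(\rho,C)$ is a transfer coefficient of $\pi$ and each $\mathcal F(\cdot,a)$ has pseudo-dimension at most $d$.

**Theorem 4.1.** *For all $n,d\ge1$, $C\ge0$ and $\rho\ge1/2$,*
$$\inf_{\hat\pi}\sup_{\mathcal B(\rho,C,d)}\mathbb E\,\mathrm{SubOpt}^\pi(\hat\pi)\ge\frac1{128}\min\Big\{1,\ \Big(\frac{Cd}n\Big)^{\frac1{2\rho}}+\sqrt{\frac dn}\Big\}.$$
*The infimum is over all randomized learners, and two actions suffice.*

This contains NA's Theorem 4.1, whose hypotheses imply $\rho\ge1$ and $(Cd/n)^{1/(2\rho)}\le2$. Like theirs, the proof (Appendix B) uses the hypercube method of Assouad (1983). Our instances perturb the context distribution as well as the rewards.

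**Remark 4.2 (Fast transfer).** NA's Remark 5.4 asks whether any algorithm can exploit an exponent $\rho<1$. In the worst case, none can beat $\sqrt{d/n}$ when $n\ge d$. Indeed, the instances for $C=0$ belong to $\mathcal B(\rho,C,d)$ for every $\rho$ and $C$.

## 5. Upper Bounds

NA's algorithm is a pessimistic actor-critic method (Xie et al., 2021; Zanette et al., 2021) whose actor is Hedge (Freund and Schapire, 1997).

> **Algorithm 1 (OfDM-Hedge).** The parameters are $\beta,\eta,T$. Let $\pi_1$ be uniform. For $t=1,\dots,T$:
>
> 1. Choose $f_t\in\arg\min_{f\in\mathcal F(\beta)}\hat Pf(\cdot,\pi_t)$.
> 2. Set $\pi_{t+1}(a|x)\propto\pi_t(a|x)e^{\eta f_t(x,a)}$.
>
> Return the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_T$.

**Theorem 5.1 (Main theorem).** *Fix $\delta\in(0,1]$ and $\epsilon\ge0$, and put*
$$L=\log\frac{3N_1(\mathcal F,\epsilon,n)^2}\delta,\qquad L_\Pi=\log\frac{3N_1(\mathcal F(\cdot,\Pi),\epsilon,n)^2}\delta.$$
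*Let $\beta\ge8\epsilon+16L/n$. With probability at least $1-\delta$, the following holds for all $T\ge1$, all $\eta>0$, all $\pi\in\Pi$ and every transfer coefficient $(\rho,C)$ of $\pi$. The output of Algorithm 1 satisfies*
$$\mathrm{SubOpt}^\pi(\hat\pi)\le(6C\beta)^{\frac1{2\rho}}+8\cdot\mathbf 1_{\{|\mathcal X|>1\}}\Big(\epsilon+\sqrt{\frac{L_\Pi}n}\Big)+\frac{\log K}{\eta T}+\eta.$$

**Remark 5.2 (Relation to the original statement).** Taking $\beta=8\epsilon+16L/n$ and $\eta=\sqrt{\log K/T}$ gives NA's Theorem 5.1. The constant in the first term lies inside the power $1/(2\rho)$, as in their explicit version (Theorem C.1), although our numerical constants differ. No bound on the pseudo-dimension is assumed.

NA next specialize to classes of finite pseudo-dimension (their Example 5.5). They use their Lemma F.5, which bounds the covering number of $\mathcal F(\cdot,\Pi)$ by a product of covering numbers of the classes $\mathcal F(\cdot,a)$. That lemma is false. If $\mathcal A=\{0,1\}$ and $\mathcal F$ consists of the single function $f(x,a)=a$, the product is $1$, but $\mathcal F(\cdot,\Pi)=[0,1]^{\mathcal X}$. The conclusion of the example fails as well, because Algorithm 1 can overfit the observed contexts.

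**Proposition 5.3.** *For each $n$ there is a realizable instance with $K=2$ and pseudo-dimension at most $2$, in which $\mu$ has transfer coefficient $(\rho,0)$ for all $\rho>0$, such that the following holds. With probability tending to one as $n\to\infty$, Algorithm 1 with any $\beta\ge0$ and $\eta=\sqrt{\log2/T}$ satisfies*
$$\lim_{T\to\infty}\mathrm{SubOpt}^\mu(\hat\pi)=1/20.$$

To recover the rate, we let the critic learn from one fresh context per round and let the actor respond greedily. Playing multiplicative weights against best responses is due to Freund and Schapire (1999). The update below is the Prod rule (Cesa-Bianchi et al., 2007) applied to excess losses, as in Gaillard et al. (2014).

> **Algorithm 2 (One-pass critic).** The parameters are $\beta,\epsilon,\lambda$. Let $m=\lfloor n/2\rfloor$, and define $\hat P$ and $\mathcal F(\beta)$ from the first $m$ observations.
>
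> Choose a maximal set $\mathcal F_0\subseteq\mathcal F(\beta)$ whose distinct members satisfy $\hat P\max_a|f-f'|(\cdot,a)>2\epsilon$. Let $q_1$ be uniform on $\mathcal F_0$. For $t=1,\dots,m$:
>
> 1. Put $\bar f_t=\sum_fq_t(f)f$, and let $\pi_t$ be greedy for $\bar f_t$.
> 2. Set $q_{t+1}(f)=q_t(f)\big[1+\lambda(\bar f_t-f)(x_{m+t},\pi_t)\big]$.
>
> Return the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_m$.

**Theorem 5.4.** *Let $n\ge2$ and $\delta\in(0,1]$, and suppose $M=\prod_aN_1(\mathcal F(\cdot,a),\epsilon/K,m)$ is finite. Put $L'=\log(3M^2/\delta)$. Run Algorithm 2 with $\beta=8\epsilon+16L'/m$ and $\lambda=\min\{1/4,\sqrt{L'/m}\}$. With probability at least $1-\delta$, for all $\pi$ and every transfer coefficient $(\rho,C)$ of $\pi$,*
$$\mathrm{SubOpt}^\pi(\hat\pi)\le(6C\beta)^{\frac1{2\rho}}+6\epsilon+7\sqrt{L'/m}.$$

**Example 5.5 (Parametric classes).** Haussler (1995) proved that a $[0,1]$-valued class $\mathcal H$ of pseudo-dimension at most $d$ satisfies $N_1(\mathcal H,u,m)\le e(d+1)(2e/u)^d$ for $0<u\le1$. If each $\mathcal F(\cdot,a)$ has pseudo-dimension at most $d$, with $d\ge1$, then Theorem 5.4 with $\epsilon=K/m$ gives
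$$\mathrm{SubOpt}^\pi(\hat\pi)\le(cC\xi)^{\frac1{2\rho}}+c\sqrt\xi,\qquad\xi=\frac{Kd\log n+\log(1/\delta)}n,$$
for an absolute constant $c$. With $\delta=1/n$, the expected sub-optimality matches Theorem 4.1 up to a factor $O(K\log n)$, for every $\rho\ge1/2$ and $C\ge0$.

## 6. Discussion

NA's main theorem follows from one symmetrized product and the usual analysis of Hedge. Their near-minimax rate for contextual bandits also holds, after a change of algorithm.

We have not treated their hybrid or MDP extensions. Their pseudo-dimension bound for MDPs (Theorem 7.6) is also derived from covering numbers taken over all policies, and we do not know whether the one-pass repair extends to it.

## References

- P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
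- Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.
- P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
- L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
- S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.
- K. Jang, K.-S. Jun, I. Kuzborskij, F. Orabona. Tighter PAC-Bayes bounds through coin-betting. *COLT*, 2023.
- W. S. Lee, P. Bartlett, R. Williamson. Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Trans. Inf. Theory*, 1996.
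- Y. Li, H. Han, K.-S. Jun. Sign betting for misspecified regression: variance adaptivity and optimal approximation. arXiv:2610.20903, 2026.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- T. Nguyen-Tang, R. Arora. On the statistical complexity of offline decision-making. *ICML*, 2024. arXiv:2501.06339.
- V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
- I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.
- A. Zanette, M. Wainwright, E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*, 2021.
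- N. Zhivotovskiy, S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922, 2016.

## Appendix A. Proof of Proposition 3.1

Let $z'_1,\dots,z'_n$ be an independent copy of the sample, and put $u_i(g)=g(z'_i)-g(z_i)$. By independence, the product in (2) is the mean over $z'$ of $\prod_i(1+\lambda u_i(g))$. Exchanging $z_i$ with $z'_i$ preserves the joint law and negates $u_i(g)$ for all $g$ at once. So, with independent uniform signs $s_i$, the left side of (2) is at most
$$\mathbb E\sup_g\prod_i(1+\lambda u_i(g))=\mathbb E\sup_g\prod_i(1+\lambda s_iu_i(g)).$$

Fix $z$ and $z'$. The differences between an $\epsilon$-cover on $z'$ and one on $z$ form a set $U\subseteq[-2,2]^n$ with $|U|\le N^2$. Each $g$ has a $v\in U$ with $\sum_i|u_i(g)-v_i|\le2n\epsilon$. Since $\log$ is 2-Lipschitz on $[1/2,\infty)$,
$$\sup_g\prod_i(1+\lambda s_iu_i(g))\le e^{4\lambda n\epsilon}\sum_{v\in U}\prod_i(1+\lambda s_iv_i).$$
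The set $U$ does not depend on the signs, so each product on the right has mean one over the signs. This proves (2).

By Markov's inequality, with probability at least $1-\delta$ the logarithm of the supremum in (2) is at most $4\lambda n\epsilon+\log(N^2/\delta)$. Apply $\log(1+w)\ge w-w^2$, valid for $|w|\le1/2$, to each factor and divide by $\lambda n$. This gives (3). ∎

## Appendix B. Proofs of Section 4

**Construction of hard instances.** Put
$$\tau=\min\{1,\sqrt{d/n}\},\qquad b=\min\big\{\tfrac18,\ \tfrac\tau8+(C\tau^2/8)^{\frac1{2\rho}}\big\}.$$
The contexts are the pairs $(i,y)\in[d]\times\{-1,0,1\}$, and $\mathcal A=\{0,1\}$. Let $\mathcal F=\{f_\alpha:\alpha\in\{\pm1\}^d\}$, where $f_\alpha((i,y),a)$ is given by the table.

| | $a=0$ | $a=1$ |
|---|---|---|
| $y=0$ | $1/2$ | $1/2+2b\alpha_i$ |
| $y=\pm1$ | $(1+\tau\alpha_i)/4$ | $3/4-\alpha_i(b+y/8)$ |

Instance $\sigma\in\{\pm1\}^d$ has $f^*=f_\sigma$. The index $i$ is uniform. Given $i$, we have $y=0$ with probability $1/2$ and $y=\pm1$ with probability $(1\pm\tau\sigma_i)/4$. In the lower-left cell the reward is $1/2$ with probability $(1+\tau\sigma_i)/2$ and $0$ otherwise. All other rewards are deterministic.

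The behavior policy always plays $0$. The comparator $\pi$ plays $1$ unless $y=0$ and $\sigma_i=-1$. It is optimal, because the lower-left entry lies in $[0,1/2]$ and the lower-right entry in $[1/2,1]$.

**Verification.** Since $|\mathcal F|=2^d$, the pseudo-dimensions are at most $d$. The coefficient of $\alpha_i$ in $Pf_\alpha(\cdot,\pi)$ is
$$\frac1d\Big(\frac{b(1+\sigma_i)}2-\frac b2-\frac{\tau\sigma_i}{16}\Big)=\frac{\sigma_i(b-\tau/8)}{2d}.$$
Hence, if $\alpha$ differs from $\sigma$ in a fraction $s$ of the coordinates,
$$P(f_\sigma-f_\alpha)(\cdot,\pi)=s(b-\tau/8),\qquad P(f_\sigma-f_\alpha)^2=s\tau^2/8.$$
Now (1) follows from $s^{2\rho}\le s$ and $0\le b-\tau/8\le(C\tau^2/8)^{1/(2\rho)}$.

**Reduction to testing.** Let $Q,Q'$ be the laws of the sample under two instances that differ only in $\sigma_i$. They differ only at the contexts $(i,\pm1)$, which have total mass $1/(2d)$. There $y$ and the reward are two independent coins, each with probabilities $(1\pm\tau\sigma_i)/2$. Therefore
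$$\sum\sqrt{QQ'}=\Big(1-\frac{\tau^2}{2d}\Big)^n\ge\frac12.$$
By Cauchy–Schwarz, $\sum\min(Q,Q')\ge\frac12(\sum\sqrt{QQ'})^2\ge\frac18$.

The two instances have opposite optimal actions at $(i,0)$, so any learner's two error probabilities there sum to at least $1/8$. For uniform $\sigma$, its error probability at each $(i,0)$ is thus at least $1/16$. These contexts have total mass $1/2$ and an error costs $2b$, so the average sub-optimality is at least $b/16$.

If $n<d$, then $b=1/8$. Otherwise $8^{-1/(2\rho)}\ge1/8$ gives $8b\ge\min\{1,\sqrt{d/n}+(Cd/n)^{1/(2\rho)}\}$. ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Theorem 5.1

We apply (3) three times, each with failure probability $\delta/3$.

**Rewards.** For $f\in\mathcal F$, put $\Delta=f-f^*$ and $D=P\Delta^2$. Since $\mathbb E[r\mid x,a]=f^*(x,a)$, we have $P(\ell_f-\ell_{f^*})=D$. Define
$$g_f=\tfrac12(\ell_f-\ell_{f^*})-\tfrac14\Delta^2=\Delta\cdot\Big(\frac{f+3f^*}4-r\Big).$$
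Then $Pg_f=D/4$ and $|g_f|\le|\Delta|\le1$, so $(g_f-Pg_f)^2\le2\Delta^2+D/8$. The derivative of $g_f$ in the value of $f$ is $(f+f^*)/2-r\in[-1,1]$. Hence $\{g_f\}$ has covering number at most $N_1(\mathcal F,\epsilon,n)$, and (3) with $\lambda=1/8$ gives
$$\tfrac14D-\hat Pg_f\le\tfrac14\hat P\Delta^2+\tfrac1{64}D+\tfrac12\beta.$$
Substituting the definition of $g_f$ cancels $\hat P\Delta^2$ and leaves
$$\tfrac13P(f-f^*)^2\le\hat P(\ell_f-\ell_{f^*})+\beta\qquad\text{for all }f\in\mathcal F.$$
The left side is nonnegative, so $f^*\in\mathcal F(\beta)$. For $f\in\mathcal F(\beta)$ the right side is at most $2\beta$, so (1) yields
$$V^\pi\le Pf(\cdot,\pi)+(6C\beta)^{\frac1{2\rho}}\qquad\text{for all }f\in\mathcal F(\beta).\tag{4}$$

**Contexts.** Every $g\in\mathcal F(\cdot,\Pi)$ satisfies
$$|Pg-\hat Pg|\le\zeta:=4\cdot\mathbf 1_{\{|\mathcal X|>1\}}\big(\epsilon+\sqrt{L_\Pi/n}\big).$$
This is trivial if $|\mathcal X|=1$ or $\sqrt{L_\Pi/n}>1/4$. Otherwise apply (3) to the class and to its negative, with $\lambda=\sqrt{L_\Pi/n}$ and $(g-Pg)^2\le1$. Since $f^*\in\mathcal F(\beta)$, the choice of $f_t$ now gives
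$$Pf_t(\cdot,\pi_t)\le\hat Pf_t(\cdot,\pi_t)+\zeta\le\hat Pf^*(\cdot,\pi_t)+\zeta\le V^{\pi_t}+2\zeta.\tag{5}$$

**Hedge.** This step is the standard potential argument. We may assume $\eta\le1$, since otherwise the claimed bound exceeds one. Fix $x$ and let $Z_t=\sum_a\exp(\eta\sum_{s<t}f_s(x,a))$. Then $Z_1=K$ and
$$Z_{t+1}/Z_t=\sum_a\pi_t(a|x)e^{\eta f_t(x,a)}\le1+\eta f_t(x,\pi_t)+\eta^2.$$
Therefore
$$\eta\sum_{t\le T}f_t(x,\pi)\le\log Z_{T+1}\le\log K+\eta\sum_{t\le T}f_t(x,\pi_t)+\eta^2T.\tag{6}$$

Integrate (6) over $x$ and divide by $\eta T$. Bounding the left side from below by (4) and the right side from above by (5) gives the theorem. The three events used do not depend on $T,\eta,\pi,\rho$ or $C$. ∎

### C.2 Proof of Proposition 5.3

**Construction.** Let contexts be uniform on $[0,1]$, and put $B=[0,2/5]$ and $\kappa=1/(2n)$. Rewards are deterministic, $\mathcal A=\{0,1\}$, and $\mu$ always plays $0$. Let $\mathcal F=\{f^*\}\cup\{f_z:z\in B\}$. Every member equals $1/2$ at action $0$, and
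$$f^*(x,1)=\mathbf 1_{\{x\notin B\}},\qquad f_z(x,1)=\big(\tfrac12+\kappa\mathbf 1_{\{x\in B\}}\big)\mathbf 1_{\{x\ne z\}}.$$
Thus $\mathcal F(\beta)=\mathcal F$, and (1) holds for $\pi=\mu$ with $C=0$. On any three points, $\mathcal F(\cdot,1)$ has at most five restrictions, so its pseudo-dimension is at most $2$.

With probability tending to one, the sampled contexts are distinct and the set $J$ of those in $B$ has size $1\le k<n/2$. Fix such a sample. Take $T$ large enough that $ke^\eta/(1+e^\eta)<(n-k)/2$.

**The iterates.** We claim that the critic always selects $f_z$ for a point $z\in J$ that has been selected least often so far. Suppose this holds before round $t$. Let $c_t(x)$ count the earlier selections of $x$, and put $p_t(x)=\pi_t(1|x)$. Then $p_t=1/2$ outside $B$, while on $B$
$$\log\frac{p_t(x)}{1-p_t(x)}=\eta\big[\kappa(t-1)-(\tfrac12+\kappa)c_t(x)\big].\tag{7}$$
For $x\in J$ we have $c_t(x)\ge(t-1)/k-1$, so (7) is at most $\eta$. Hence
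$$n\big(\hat Pf^*(\cdot,\pi_t)-\tfrac12\big)=\tfrac12\Big(\frac{n-k}2-\sum_{x\in J}p_t(x)\Big)>0.$$
On the other hand,
$$n\big(\hat Pf_z(\cdot,\pi_t)-\tfrac12\big)=\kappa\sum_{x\in J}p_t(x)-(\tfrac12+\kappa)p_t(z)\mathbf 1_{\{z\in J\}}.$$
This is minimized exactly at the points $z\in J$ with the largest $p_t(z)$, and it is negative there. By (7) these are the least-selected points, which proves the claim.

**The value.** On $B\setminus J$, (7) equals $\eta\kappa(t-1)$. Since $\eta T\to\infty$, the average of $p_t$ over $t\le T$ tends to one there. So $V^{\hat\pi}\to\frac35\cdot\frac34=\frac9{20}$, whereas $V^\mu=\frac12$. ∎

### C.3 Proof of Theorem 5.4

We may assume $\lambda=\sqrt{L'/m}\le1/4$, since otherwise the bound exceeds one.

**The first half.** On any $m$ contexts, the product of the per-action covers is an $\epsilon$-cover of $\mathcal F$ of size at most $M$, for the distance $\hat P\max_a|f-f'|(\cdot,a)$. Consequently $|\mathcal F_0|\le M$. The covering numbers of $\mathcal F$ and of the class of functions $h_f=\max_a|f-f^*|(\cdot,a)$ are also at most $M$.

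The reward step of Appendix C.1 gives $f^*\in\mathcal F(\beta)$ and (4), with probability at least $1-\delta/3$. With the same probability, (3) gives $Ph_f\le\hat Ph_f+4\epsilon+2\lambda$ for all $f$. Let $f^\circ$ minimize $\hat Ph_f$ over $\mathcal F_0$. On these two events, maximality of $\mathcal F_0$ implies $\hat Ph_{f^\circ}\le2\epsilon$, so
$$Ph_{f^\circ}\le6\epsilon+2\lambda.$$

**The second half.** Condition on the first half. Each $q_t$ is a probability vector, because the update factors are positive and have $q_t$-mean one. Put $Y_t=(\bar f_t-f^\circ)(x_{m+t},\pi_t)$. Its mean given the past is $y_t=P(\bar f_t-f^\circ)(\cdot,\pi_t)$. Since $1/(1+w)\le1-w+2w^2$ for $|w|\le1/2$,
$$\mathbb E\Big[\frac{q_t(f^\circ)}{q_{t+1}(f^\circ)}\,\Big|\,\text{past}\Big]=\mathbb E\Big[\frac1{1+\lambda Y_t}\,\Big|\,\text{past}\Big]\le e^{-\lambda y_t+2\lambda^2}.$$
Iterating gives
$$\mathbb E\Big[\frac{\exp(\lambda\sum_ty_t-2\lambda^2m)}{q_{m+1}(f^\circ)}\Big]\le\frac1{q_1(f^\circ)}\le M.$$
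As $q_{m+1}(f^\circ)\le1$, Markov's inequality yields $\frac1m\sum_ty_t\le2\lambda+L'/(\lambda m)=3\lambda$ with probability at least $1-\delta/3$.

**Conclusion.** Average (4) over $f\sim q_t$ and use that $\pi_t$ is greedy:
$$V^\pi-(6C\beta)^{\frac1{2\rho}}\le P\bar f_t(\cdot,\pi)\le P\bar f_t(\cdot,\pi_t)\le V^{\pi_t}+y_t+Ph_{f^\circ}.$$
Averaging over $t$ and inserting the two bounds above completes the proof. ∎
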